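# Can Bad Data Identify Reward Without a Known Reference? Negative Demonstrations from Finite-Memory Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

A failure can be common in a log because it is harmful or because the logging process often proposes it. Existing theory separates these explanations by assuming that the proposal law is known. Can that assumption be dropped? We show that, under exponential selection on discounted return, it suffices that the proposal comes from a process with finitely many hidden states, whose number and parameters are unknown. We characterize the remaining reward ambiguity exactly: a direction is invisible if and only if its effect on return is settled within a bounded number of steps. When the logged episodes are the paths of a transition graph whose single initial state can be revisited, this is the same ambiguity as with a known proposal. The discount factor is identified too, unless the reward itself is invisible. An estimator that uses only failures converges at rate $n^{-1/2}$ for every fixed finite-memory proposal. Uniformly over proposals with $K$ hidden states, the minimax rate is exactly $n^{-1/(4K-2)}$, and recovering an optimal policy with gap $\Delta$ takes order $\Delta^{-(4K-2)}\log(1/\delta)$ failures.

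## 1 Introduction

Logs of crashes, interventions and rejected outputs are often available when expert demonstrations are not. Anonymous (2027) determined what such logs reveal when a *reference law* $q_0$ proposes trajectories and a curator keeps them with a weight that decreases exponentially in return. Their main identification theorem shows that, if $q_0$ is known, reward is identified up to the null space $\mathcal N$ of the centered trajectory features. They also show that an unknown, unrestricted $q_0$ can explain away any reward. They leave the joint treatment of reward and a structured reference as their first direction for future work.

Knowing $q_0$ is a strong requirement. It means knowing the dynamics, every controller that was deployed and the frequency with which each was used. The episodes that would reveal these quantities are the ones the curator discarded.

We therefore ask: *which rewards and policies can be recovered from failures alone, when the reference is known only to have finite memory?* This class contains stationary policies, unlabeled mixtures of policies, finite-state controllers and hidden Markov environments. The answer comes from repeated loops. As an episode repeats a loop $j$ times, its reference probability satisfies a linear recurrence in $j$. Selection multiplies that probability by $\exp(-c\rho^j)$, where $c$ is a reward contrast and $\rho<1$. We prove that this factor destroys every linear recurrence unless $c=0$, so exactly one value of $c$ undoes the selection.

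Our contributions are:

- We give the exact reward ambiguity under an unknown finite-memory reference, with no bound on the memory and no genericity assumption (Theorem 1).
- We show that this ambiguity equals the known-reference space $\mathcal N$ on transition graphs with one initial state that lies on a cycle. On any transition graph, reward is identified up to potential shaping at every state reachable from a cycle (Corollary 1).
- We construct an estimator that needs neither the reference nor its memory size and has error $O(n^{-1/2})$ on each fixed problem (Theorem 2).
- We prove matching upper and lower bounds of order $n^{-1/(4K-2)}$ over references with memory $K$, on every graph and feature map with an identifiable direction. We obtain matching bounds for policy recovery as well (Theorem 3).

These are claims of three kinds. *Identification* concerns the exact failure distribution. *Pointwise recovery* allows constants that depend on the true reference. *Uniform recovery* does not, and it is here that memory changes the rate. The rates are sharp in sample size, confidence and policy gap, but their constants are not explicit.

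Section 2 reviews earlier work, Section 3 defines the model, and Section 4 states the results. Appendix A collects auxiliary statements and Appendix B contains all proofs.

## 2 Related Work

**Reward and policy identification.** Potential shaping preserves optimal policies (Ng et al., 1999). Kim et al. (2021), Cao et al. (2021) and Skalse et al. (2023) characterize reward ambiguity for entropy-regularized demonstrators and other data sources. Schlaginhaufen & Kamgarpour (2026) prove fast estimation rates for entropy-regularized inverse reinforcement learning (IRL), with a nearly matching lower bound under deterministic dynamics. In these demonstration models the reference measure is fixed in advance. The closest work is Anonymous (2027). We use its selection model and its notion of a covered policy, and we remove the known-reference assumption from its Theorems 2 and 4.

**Observation models and selection bias.** An unrestricted behavioral model confounds reward (Armstrong & Mindermann, 2018). In statistics, Evans & Didelez (2015) show that constraints on an unselected discrete distribution can make it generically recoverable from a selected sample. We follow that principle. Here the constraint is finite memory of unknown size, and the conclusion holds for every reference in the class.

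**Hidden states and estimation rates.** The link between finite-state processes and finite Hankel rank is classical (Carlyle & Paz, 1971), as is the pumping argument (Rabin & Scott, 1959). For estimating a finite mixing distribution, Heinrich & Kahn (2015) established a pointwise rate of $n^{-1/2}$ and a minimax rate of $n^{-1/(4K-2)}$. Our rates have the same form, and our order-selection rule follows theirs. The target and the proofs differ: we estimate a selection parameter, and the hidden process is a nuisance that need not be identifiable. Our upper bound uses a sparsity lemma of Cohen et al. (2018). Our lower bound realizes the classical Padé approximants of the exponential as finite-memory references.

## 3 Problem Formulation and the Role of the Reference

**Decision model.** Consider a finite Markov decision process with states $\mathcal S$, actions $\mathcal A$, initial law $d_0$ and discount $\gamma\in(0,1)$. A terminal symbol $\dagger$ ends the accumulation of reward. Rewards are $r_\theta(s,a)=\theta^\top\phi(s,a)$, with known features $\phi$ and unknown $\theta\in\Theta\subseteq\mathbb R^d$. A policy has feature occupancy $\mu_\pi=(1-\gamma)\mathbb E_\pi\sum_t\gamma^t\phi(s_t,a_t)$ and is ranked by $\theta^\top\mu_\pi$.

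A policy is *covered* if it uses only state–action pairs in the support of the offline transition log. We assume that one exists. The covered feature occupancies form the convex hull of those of the finitely many deterministic covered policies (Anonymous, 2027, Appendix B).

**Episodes and selection.** A *step* is a triple $e=(s,a,s')$ with $s'\in\mathcal S\cup\{\dagger\}$. A *path* is a finite sequence of consecutive steps, and an *episode* is a path ending at $\dagger$. A cutoff imposed by the logger is recorded as a step into $\dagger$. For a path $w$ of length $|w|$, put $\Phi(w)=\sum_{t<|w|}\gamma^t\phi(s_t,a_t)$. This function is bounded and satisfies $\Phi(ww')=\Phi(w)+\gamma^{|w|}\Phi(w')$.

Let $q_0$ be a probability law on episodes, with support $\mathcal T_-$. Negative demonstrations are drawn from

$$q^-_{\theta,q_0}(\tau)=\frac{q_0(\tau)\exp\{-\beta\theta^\top\Phi(\tau)\}}{Z(\theta,q_0)},\qquad \beta>0. \tag{1}$$

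We take $\beta$ as known. Otherwise the results apply to $\beta\theta$, which has the same optimal policies as $\theta$.

**Definition 1 (Finite-memory reference).** *The law $q_0$ has* memory $K$ *if there are nonnegative vectors $\alpha_s\in\mathbb R^K$ and nonnegative matrices $W_e\in\mathbb R^{K\times K}$ such that $\sum_s\alpha_s^\top\mathbf 1=1$, $\sum_{e\text{ leaving }s}W_e\mathbf 1=\mathbf 1$ for each $s$, and*

$$q_0(e_0\cdots e_{T-1})=\alpha_{s_0}^\top W_{e_0}\cdots W_{e_{T-1}}\mathbf 1. \tag{2}$$

*It has* finite memory *if this holds for some $K$.*

The entry $W_e(m,m')$ is the probability of taking step $e$ and moving from hidden state $m$ to $m'$. We write $W_w$ for the product along a path $w$. A stationary policy that terminates almost surely has memory one, and a mixture of $K$ such policies has memory $K$.

### 3.1 What is known at the two extremes

Let $M$ be the span of the differences $\Phi(\tau)-\Phi(\tau')$ over $\mathcal T_-$, and let $\mathcal N=M^\perp$. Theorem 2 of Anonymous (2027) states that $q^-_{\theta,q_0}=q^-_{\theta',q_0}$ exactly when $\theta-\theta'\in\mathcal N$. Their Proposition 1 states that every $\theta'$ is compatible with the data if the reference may be changed freely, because one can take

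$$q_0'(\tau)\ \propto\ q_0(\tau)\exp\{\beta(\theta'-\theta)^\top\Phi(\tau)\}. \tag{3}$$

This is the only reference that makes $\theta'$ fit. Our identification problem is to decide when it has finite memory.

## 4 Identification from an Unknown Finite-Memory Reference

**A one-state example: wait or stop?** Suppose that waiting earns $r_w$ and returns to the same state, while stopping earns $r_s$ and terminates. If the reference waits with an unknown probability $p$, an episode with $j$ waits is recorded with probability

$$v_j\propto p^j\exp(-c\gamma^j),\qquad c=\beta\Big(r_s-\frac{r_w}{1-\gamma}\Big).$$

Stopping is strictly better exactly when $c>0$. Since $\log\{v_1^2/(v_0v_2)\}=(1-\gamma)^2c$, three frequencies determine the decision without $p$.

This formula fails for a mixture of policies, but the contrast remains identifiable. Selection turns each term $p^j$ into $\sum_k(-c)^k(p\gamma^k)^j/k!$. For $c\ne0$ this has infinitely many geometric components, whereas a finite-memory process produces only finitely many.

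The general version of the example is a *loop family*: a triple of paths $(x,y,z)$, with $y$ nonempty, such that $xy^jz\in\mathcal T_-$ for every $j\ge0$. With $\rho=\gamma^{|y|}$, we have

$$\Phi(xy^jz)=\Phi_\infty+\rho^jg,\qquad \Phi_\infty=\Phi(x)+\frac{\gamma^{|x|}\Phi(y)}{1-\rho},\qquad g=\gamma^{|x|}\Big(\Phi(z)-\frac{\Phi(y)}{1-\rho}\Big). \tag{4}$$

We call $g$ the *loop contrast*. Let $M_\circ$ be the span of all loop contrasts, and put $\mathcal N_\circ=M_\circ^\perp$. Because $(1-\rho)g=\Phi(xz)-\Phi(xyz)$, we have $\mathcal N\subseteq\mathcal N_\circ$.

**Theorem 1 (Exact identification with an unknown reference).** *Let $q_0$ have finite memory and let $\theta,\theta'\in\mathbb R^d$. The following are equivalent:*

1. *$q^-_{\theta,q_0}=q^-_{\theta',q_0'}$ for some finite-memory $q_0'$;*
2. *$\theta'-\theta\in\mathcal N_\circ$;*
3. *for some finite $N$, the function $(\theta'-\theta)^\top\Phi$ on $\mathcal T_-$ depends only on the first $N$ steps.*

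*Moreover, if $\theta\notin\mathcal N_\circ$, no reward and finite-memory reference reproduce $q^-_{\theta,q_0}$ with a different discount factor in $(0,1)$.*

The identified set is therefore $(\theta+\mathcal N_\circ)\cap\Theta$. The covered optimal policies are identified exactly when they are the same throughout this set. The theorem also holds if all references carry an additional known positive factor $h(\tau)$, since that factor cancels from both sides of statement 1.

### 4.1 Implications for reward and control

Fix a set $\mathcal S_0$ of initial states and a set $E$ of steps. We say that the reference has *graph support* if $\mathcal T_-$ consists of all episodes that start in $\mathcal S_0$ and use only steps in $E$. States on no such episode are discarded. Let $\mathcal S_\circ$ be the set of states reachable from a cycle, including the states on cycles.

**Corollary 1 (When the reference is unnecessary).** *Under graph support, $u\in\mathcal N_\circ$ if and only if there is a function $V$ on $\mathcal S_\circ\cup\{\dagger\}$ with $V(\dagger)=0$ and*

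$$u^\top\phi(s,a)=V(s)-\gamma V(s')\quad\text{for all }(s,a,s')\in E\text{ with }s\in\mathcal S_\circ. \tag{5}$$

*At most $|E|$ loop families, computable by shortest-path searches, have contrasts spanning $M_\circ$. If every initial state lies on a cycle, then:*

1. *$\mathcal N_\circ=\mathcal N$ when there is one initial state;*
2. *for any number of initial states, provided that $\operatorname{supp}d_0\subseteq\mathcal S_0$ and covered policies take only steps in $E$,*

$$\mu_\pi-\mu_{\pi'}\in M_\circ\quad\text{for all covered }\pi,\pi'. \tag{6}$$

Part 1 gives the full conclusion of the known-reference theorem without knowledge of the reference. Under (6), failures identify the value difference between any two covered policies.

### 4.2 From loop counts to a covered policy

Assume that $\Theta$ is compact and $M_\circ\ne\{0\}$. The procedure is given $\beta$, $\gamma$, and loop families whose contrasts $g_1,\dots,g_{d_\circ}$ form a basis of $M_\circ$. Choosing these families requires only the support of $q_0$. Fix $\bar c>0$ with $|\beta\theta^\top g_i|\le\bar c$ for all $i$ and all $\theta\in\Theta$.

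For a sequence $v=(v_j)_{j\ge0}$, define the shift $(\mathsf Sv)_j=v_{j+1}$ and the correction $(D_cv)_j=e^{c\rho^j}v_j$. For $v\in\ell^2$, put

$$\sigma_k(v)=\min\big\{\|p(\mathsf S)v\|_2:\ p\text{ a real polynomial},\ \deg p\le k,\ \|p\|_2=1\big\},$$

where $\|p\|_2$ is the norm of the coefficient vector. This is the least singular value of the Hankel matrix $(v_{i+j})_{i\ge0,\,0\le j\le k}$.

Given $n$ independent negative episodes, let $\widehat v_j$ be the empirical frequency of $xy^jz$. For each of the chosen families, compute

$$\widehat c\in\operatorname*{argmin}_{|c|\le\bar c}\ \sigma_k(D_c\widehat v). \tag{7}$$

This is a one-dimensional search, and the matrix has finitely many nonzero rows. The *fixed-order* estimator uses $k=K$ for a known memory bound $K$. The *adaptive* estimator uses the least $k\ge1$ for which the minimum in (7) is at most $\sqrt{\varepsilon_n}$, where

$$\varepsilon_n=\frac{1+\sqrt{\log(1/\delta)}}{\sqrt n}.$$

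Such a $k$ exists because $\widehat v$ has finite support. Finally, let $\widehat\theta\in M_\circ$ solve $\beta\widehat\theta^\top g_i=\widehat c_i$ for all $i$, and choose a covered policy maximizing $\widehat\theta^\top\mu_\pi$. As in Theorem 4 of Anonymous (2027), we treat the occupancies $\mu_\pi$ as known.

### 4.3 Finite-sample reward and policy recovery

Let $\theta_*$ be the true parameter and $\theta_\circ$ its orthogonal projection onto $M_\circ$. Let $L$ be the diameter of the set of covered feature occupancies. The gap $\Delta_*$ is the least positive shortfall of $\theta_*^\top\mu_\pi$ from the covered optimum among deterministic covered policies. It is $\infty$ if none is suboptimal.

**Theorem 2 (Parametric rate with unknown memory).** *For every finite-memory $q_0$ and every $\theta_*\in\Theta$, there is a constant $C$, independent of $n$ and $\delta\in(0,1)$, such that with probability at least $1-\delta$ the adaptive estimator satisfies*

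$$\|\widehat\theta-\theta_\circ\|_2\le C\varepsilon_n.$$

*On this event, if (6) holds and $CL\varepsilon_n<\Delta_*$, every covered policy optimal for $\widehat\theta$ is optimal for $\theta_*$.*

This is the dependence on $n$ and $\delta$ previously obtained with a known reference. The constant depends on $q_0$, and the next theorem shows that it must.

Fix a graph $(\mathcal S_0,E)$ with $M_\circ\ne\{0\}$. Choose $\kappa>0$ smaller than both $1/|\mathcal S_0|$ and the reciprocal of the largest out-degree. Let $\mathcal Q_K$ be the set of memory-$K$ references with this graph support under which each initial state, and each available step given any history, has probability at least $\kappa$.

**Theorem 3 (The minimax cost of hidden memory).** *Fix $K\ge1$ and a compact $\Theta$ with nonempty interior. There are constants $C_1,C_2>0$ such that the following hold for all $\delta\in(0,1/8)$ and $n\ge\log(1/\delta)$, with*

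$$r_n=\Big(\frac{\log(1/\delta)}{n}\Big)^{1/(4K-2)}.$$

1. *For every $(q_0,\theta_*)\in\mathcal Q_K\times\Theta$, the fixed-order estimator has $\|\widehat\theta-\theta_\circ\|_2\le C_2r_n$ with probability at least $1-\delta$.*
2. *For every estimator, some pair in $\mathcal Q_K\times\Theta$ gives $\|\widehat\theta-\theta_\circ\|_2\ge C_1r_n$ with probability greater than $\delta$.*

*Suppose also that (6) holds and that some interior point of $\Theta$ has two covered optimal policies with different feature occupancies. For all sufficiently small $\Delta$, the sample size necessary and sufficient to return a covered optimal policy with probability at least $1-\delta$, uniformly over pairs with $\Delta_*\ge\Delta$, is*

$$n\asymp\Delta^{-(4K-2)}\log(1/\delta).$$

The last hypothesis says that a decision boundary passes through the interior of $\Theta$. The constants depend on the decision model, the graph, the chosen families, $\Theta$, $\beta$, $\kappa$ and $K$.

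An unknown stationary reference thus leaves the usual $\Delta^{-2}$ scaling intact. One hidden bit raises it to $\Delta^{-6}$. The reason is that $K$ hidden states can reweight episodes by a polynomial of degree $K-1$ in their return. A ratio of two such polynomials can match the exponential up to an error of order $2K-1$.

### 4.4 Discussion: extensions and limits

Finite memory, discounting and the form of the selection weight each play a role. Identification can fail if the reference has an unbounded clock, if returns are undiscounted, or if selection is affine in return (Proposition 1). Arbitrarily long episodes are needed only because Theorem 1 allows arbitrarily large memory. With a memory bound, the upper rate in Theorem 3 survives a fixed cap on episode length (Proposition 2).

Definition 1 lets the hidden state influence transitions as well as actions. If references are further restricted to behavior policies under a fixed stochastic kernel, all identification guarantees and upper bounds remain valid. We do not claim the converses for that smaller class. With deterministic dynamics and one initial state there is no such distinction, since every reference is then a finite-state rule for acting and stopping.

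## 5 Conclusion

Under exponential selection on discounted return, failures can identify reward without a known proposal law. Finite memory suffices, and the only invisible directions are those settled in a bounded number of steps. Each fixed problem admits the parametric rate, while uniform recovery over $K$ hidden states has rate exactly $n^{-1/(4K-2)}$. Explicit constants, and the exact ambiguity for behavior policies under known stochastic dynamics, remain open.

## A Additional Theoretical Results

This appendix has three groups of results. The first shows that selection destroys recurrences, the second constructs finite-memory references, and the third marks the boundary of the model.

### A.1 Selection and linear recurrences

A polynomial $p$ *annihilates* a sequence $b$ if $p(\mathsf S)b=0$. The sequence is *recurrent* if a nonzero polynomial annihilates it, and its *order* is the least degree of such a polynomial. Throughout, $\rho\in(0,1)$ and $\bar c>0$ are fixed.

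**Lemma 1 (Exact separation).** *Let $b$ be a positive recurrent sequence, and let $f(t)=\sum_ic_i\rho_i^t$ be a finite sum with distinct $\rho_i\in(0,1)$. If $(b_je^{f(j)})_j$ is recurrent, then every $c_i$ is zero.*

**Lemma 2 (Pointwise separation).** *Let $b\in\ell^2$ be positive and recurrent of order $k$. There is $\eta>0$ such that $\sigma_k(D_cb)\ge\eta|c|$ whenever $|c|\le2\bar c$.*

**Lemma 3 (Uniform separation).** *Fix $K\ge1$, a number $\bar b$ and a positive sequence $(\underline b_j)$. Let $\mathcal B$ be the set of sequences with $\underline b_j\le b_j\le\bar b$ that are annihilated by a monic polynomial of degree $K$ with roots in the closed unit disc. There are $H<\infty$ and $\eta>0$ such that*

$$\max_{j\le H}\big|(p(\mathsf S)D_cb)_j\big|\ge\eta|c|^{2K-1}$$

*for all $b\in\mathcal B$, all $|c|\le2\bar c$, and all real polynomials with $\deg p\le K$ and $\|p\|_2=1$.*

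The proof of Lemma 3 uses the following case of the sparsity lemma of Cohen et al. (2018).

**Lemma 4 (Cohen, Haeupler and Schulman).** *If $F(h)=\sum_l a_l\binom hl$ has at most $K$ nonzero complex coefficients and $a_0\ne0$, then $F$ has at most $K-1$ zeros among the nonnegative integers.*

### A.2 Constructing references

The next lemma is the standard Doob transform.

**Lemma 5 (Normalization).** *Let $f(\tau)=\alpha_{s_0}^\top W_\tau\omega$, where the vectors and $K\times K$ matrices are nonnegative but need not be normalized. If $0<\sum_\tau f(\tau)<\infty$, the law proportional to $f$ has memory $K$.*

**Lemma 6 (Polynomial reweighting).** *Let $\bar q$ have memory one, and let $|u^\top\phi(s,a)|\le1-\gamma$ for all $(s,a)$. Let $R$ be a real polynomial with $\deg R\le K-1$ and $R(0)=1$. For all sufficiently small $|t|$, the law proportional to $\bar q(\tau)R(tu^\top\Phi(\tau))$ has memory $K$.*

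### A.3 Boundary extensions

**Proposition 1 (Three sources of confounding).** *Let $q_0$ have memory one.*

1. *For every $\theta'$, the reference (3) is a Markov process with time-dependent step probabilities.*
2. *If $\gamma=1$, the reference (3) has memory one whenever it is normalizable.*
3. *If the weight in (1) is replaced by $1-\beta\theta^\top\Phi$, then for all sufficiently small $\beta$ the resulting law also arises from zero reward and a memory-two reference.*

**Proposition 2 (Bounded episodes).** *In the setting of Theorem 3 there is a finite $T_0$, independent of $n$ and $\delta$, such that the bound in part 1 remains attainable from samples of (1) conditioned on $|\tau|\le T$, for any $T\ge T_0$.*

## B Proofs

We prove the main results first and the auxiliary results afterward. Two observations are used repeatedly.

First, along a loop family, (2) reads $q_0(xy^jz)=\alpha_{s_0}^\top W_xW_y^jW_z\mathbf 1$. By the Cayley–Hamilton theorem, the characteristic polynomial of $W_y$ annihilates this positive sequence. That polynomial has degree $K$, and its roots lie in the closed unit disc because $W_y$ is substochastic. By (4), the sequence $v_j=q^-_{\theta_*,q_0}(xy^jz)$ satisfies

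$$v=D_{-c_*}b,\qquad c_*=\beta\theta_*^\top g,\qquad b_j=\frac{e^{-\beta\theta_*^\top\Phi_\infty}}{Z(\theta_*,q_0)}\,q_0(xy^jz). \tag{8}$$

The episodes $xy^jz$ are distinct, so $b\in\ell^2$.

Second, the empirical law $\widehat q$ satisfies $\mathbb E\|\widehat q-q^-\|_2\le n^{-1/2}$, and changing one sample changes this norm by at most $\sqrt2/n$. McDiarmid's (1989) inequality gives $\|\widehat q-q^-\|_2\le\varepsilon_n$ with probability at least $1-\delta$. Call this event $\mathcal E$.

If $\|p\|_2=1$ and $\deg p\le k$, the operator $p(\mathsf S)$ has norm at most $\sqrt{k+1}$ on $\ell^2$. Hence on $\mathcal E$, for every family, every $k$ and every $|c|\le\bar c$,

$$\big|\sigma_k(D_c\widehat v)-\sigma_k(D_{c-c_*}b)\big|\le A_k\varepsilon_n,\qquad A_k=\sqrt{k+1}\,e^{\bar c}. \tag{9}$$

If $b$ has order at most $k$, then $\sigma_k(b)=0$. Comparing the objective (7) at $\widehat c$ and at $c_*$ then gives

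$$\sigma_k(D_{\widehat c-c_*}b)\le2A_k\varepsilon_n. \tag{10}$$

### B.1 Proof of Theorem 1

Lemma 1 forces the loop contrasts to agree. A pumping argument then shows that the remaining difference can be stored in finite memory. Write $u=\theta'-\theta$.

*Statement 1 implies statement 2.* Equality of the two laws gives (3). Along any loop family, (4) then gives

$$q_0'(xy^jz)=C\,q_0(xy^jz)\exp\{\beta(u^\top g)\rho^j\}$$

for a constant $C>0$. Both reference sequences are positive and recurrent. Lemma 1 yields $u^\top g=0$.

*Statement 2 implies statement 3.* Let $q_0$ have memory $K$. For a proper prefix $w$ of an episode starting at $s_0$, possibly empty, define its *type* to be its final state together with the support of the vector $\alpha_{s_0}^\top W_w$. There are at most $N=2^K|\mathcal S|$ types. All entries are nonnegative, so the type of $w$ and the next step determine the next type. Likewise, the type of $w$ determines the set of $z$ with $wz\in\mathcal T_-$.

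Let $w$ be a proper prefix of length $N$ of a supported episode. Two of its $N+1$ prefixes have the same type. Hence $w=xyw'$, where $y$ is nonempty and $x$ and $xy$ have the same type. All the paths $xy^j$ then have that type. Whenever $wz\in\mathcal T_-$, the triple $(x,y,w'z)$ is therefore a loop family. Its contrast is orthogonal to $u$, so (4) gives $u^\top\Phi(wz)=u^\top\Phi_\infty$, which does not depend on $z$. Episodes of length at most $N$ are already determined by their first $N$ steps.

*Statement 3 implies statement 1.* On $\mathcal T_-$, write $u^\top\Phi(\tau)=F(w)$, where $w$ is $\tau$ truncated to $N$ steps. Set $F=0$ on all other paths of length at most $N$. Enlarge the hidden state of $q_0$ so that it also records the first $N$ steps, and replace the final vector $\mathbf 1$ in (2) by $\omega(m,w)=e^{\beta F(w)}$. This represents the right side of (3), whose sum is finite because $\Phi$ is bounded. Lemma 5 shows that $q_0'$ has finite memory.

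*The discount factor.* Suppose that $(\theta',q_0',\gamma')$ gives the same law with $\gamma'\ne\gamma$. For a loop family, let $\rho'$ and $g'$ be the quantities in (4) computed with $\gamma'$. Then

$$q_0'(xy^jz)=C\,q_0(xy^jz)\exp\{\beta(\theta'^\top g')\rho'^j-\beta(\theta^\top g)\rho^j\}.$$

Since $\rho'\ne\rho$, Lemma 1 gives $\theta^\top g=0$. This holds for every family, so $\theta\in\mathcal N_\circ$. □

**Proof of Corollary 1.** Choose paths $z_s$ from each state $s$ to $\dagger$ along a shortest-path tree, with $z_\dagger$ empty. Thus $z_s=ez_{s'}$ for some step $e=(s,a,s')$. For each $s\in\mathcal S_\circ$, choose a simple cycle $y_s$ from which $s$ is reachable. Choose also a shortest path $x_s$ from $\mathcal S_0$ to the base of this cycle, and a shortest path $w_s$ from the base to $s$. Each step $e=(s,a,s')\in E$ with $s\in\mathcal S_\circ$ gives a loop family $(x_s,y_s,w_sez_{s'})$.

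Suppose that $u$ is orthogonal to the contrasts of these families. By (4), $u^\top\Phi(w_sez_{s'})$ is the same for all steps $e$ leaving $s$. So is $u^\top\Phi(ez_{s'})$, and its common value is $V(s):=u^\top\Phi(z_s)$. This is (5).

Conversely, assume (5) and take any loop family, with $y$ based at $s$. Every step of $y$ and $z$ starts in $\mathcal S_\circ$. Telescoping gives $u^\top\Phi(y)=(1-\rho)V(s)$ and $u^\top\Phi(z)=V(s)$, so $u^\top g=0$. This proves both the characterization and the spanning claim.

If every initial state lies on a cycle, then $\mathcal S_\circ$ contains all states. For $u\in\mathcal N_\circ$, equation (5) shows that every episode or infinite run in $E$ from $s_0$ has $u$-return $V(s_0)$. With one initial state this gives $u\in\mathcal N$. Under the assumptions of part 2, it gives $u^\top\mu_\pi=(1-\gamma)\mathbb E_{d_0}V(s_0)$ for every covered $\pi$, which proves (6). □

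### B.2 Proof of Theorem 2

We show that the adaptive rule finds the true order and then apply Lemma 2. Work on $\mathcal E$, fix a family, and let $k_0\ge1$ be the order of the sequence $b$ in (8).

For $k<k_0$ we have $\sigma_k(D_cb)>0$ for every $c$. This follows from Lemma 1 if $c\ne0$, and from the definition of $k_0$ if $c=0$. By continuity, these values are at least some $\eta_0>0$ for all $k<k_0$ and $|c|\le2\bar c$.

Choose $\varepsilon_0>0$ so that $A_{k_0}\varepsilon\le\sqrt\varepsilon<\eta_0/2$ for all $\varepsilon\le\varepsilon_0$. Suppose that $\varepsilon_n\le\varepsilon_0$. By (9), the minimum in (7) is at most $\sqrt{\varepsilon_n}$ for $k=k_0$. For $k<k_0$ it is at least $\eta_0-A_{k_0}\varepsilon_n>\sqrt{\varepsilon_n}$. The rule therefore selects $k_0$, and (10) with Lemma 2 gives

$$|\widehat c-c_*|\le2A_{k_0}\varepsilon_n/\eta.$$

If $\varepsilon_n>\varepsilon_0$, we have instead $|\widehat c-c_*|\le2\bar c\le2\bar c\,\varepsilon_n/\varepsilon_0$.

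The map $\theta\mapsto(\beta\theta^\top g_i)_i$ is a linear isomorphism from $M_\circ$ to $\mathbb R^{d_\circ}$, and it sends $\theta_\circ$ to the vector of true values $c_*$. The parameter bound follows.

Now assume (6), and let $\pi_*$ be a covered optimum. Every suboptimal deterministic covered $\pi$ satisfies

$$\widehat\theta^\top(\mu_{\pi_*}-\mu_\pi)\ge\Delta_*-L\|\widehat\theta-\theta_\circ\|_2. \tag{11}$$

If the right side is positive, all deterministic covered maximizers for $\widehat\theta$ are truly optimal. The feature occupancy of any other covered maximizer is a convex combination of theirs, so it is optimal too. □

### B.3 Proof of Theorem 3

The upper bounds follow from Lemma 3. The lower bounds use two references whose polynomial reweightings almost cancel a change in reward.

*Upper bounds.* Choose $B$ with $|\beta\theta^\top\Phi(\tau)|\le B$ for all $\theta\in\Theta$ and all episodes. The same bound holds for $\Phi_\infty$ by taking a limit, and $e^{-B}\le Z\le e^B$. For $q_0\in\mathcal Q_K$, the sequence in (8) thus satisfies

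$$e^{-2B}\kappa^{1+|x|+j|y|+|z|}\le b_j\le e^{2B}.$$

For each family, all these sequences belong to one class $\mathcal B$ as in Lemma 3. On $\mathcal E$, that lemma and (10) give

$$\eta|\widehat c-c_*|^{2K-1}\le2A_K\varepsilon_n.$$

Since $\varepsilon_n\le2\sqrt{\log(1/\delta)/n}$, solving for $\widehat\theta$ as in B.2 proves part 1. By (11), the selected policy is optimal once $C_2Lr_n<\Delta$. This gives the sufficient sample size.

*A polynomial identity.* We use Hermite's integral for the Padé approximants of the exponential. Put $N=K-1$ and $F(s)=(1-s^2)^N$. Its derivatives satisfy $F^{(k)}(\pm1)=0$ for $k<N$, and $F^{(k)}(-1)=(-1)^kF^{(k)}(1)$ for all $k$. Define

$$R(x)=\sum_{k=N}^{2N}\frac{F^{(k)}(1)}{F^{(2N)}(1)}\,x^{2N-k}.$$

Then $\deg R\le K-1$ and $R(0)=1$. Repeated integration by parts gives

$$R(-x)e^x-R(x)e^{-x}=\frac{x^{2N+1}}{F^{(2N)}(1)}\int_{-1}^1F(s)e^{xs}\,ds=O(|x|^{2K-1})\quad(x\to0). \tag{12}$$

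*Two close laws.* Fix an interior point $\theta_0$ of $\Theta$ and a vector $u\ne0$, scaled so that $|u^\top\phi|\le1-\gamma$. Then $X=u^\top\Phi$ takes values in $[-1,1]$. Let $\bar q$ choose the initial state and each outgoing step uniformly. It terminates almost surely because $\dagger$ is reachable from every state. For small $|t|$, define

$$q_0^t\propto\bar q\,R(\beta tX),\qquad\theta_t=\theta_0+tu,\qquad Q_t=q^-_{\theta_t,q_0^t}.$$

By Lemma 6, $q_0^t$ has memory $K$. As $t\to0$, the ratio $q_0^t/\bar q$ tends to one uniformly over episodes. Hence its initial probabilities and conditional step probabilities converge to those of $\bar q$, uniformly over histories. The latter exceed $\kappa$, so $(q_0^t,\theta_t)\in\mathcal Q_K\times\Theta$ for small $|t|$.

The law $Q_t$ is proportional to $\bar q\,e^{-\beta\theta_0^\top\Phi}R(\beta tX)e^{-\beta tX}$. By (12), the ratio of these weights at $t$ and $-t$ is $1+O(|t|^{2K-1})$, uniformly over episodes. The same is then true of the ratio of their sums, and therefore of $Q_t/Q_{-t}$. Consequently there are $C,t_0>0$ such that, for $0<t\le t_0$,

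$$\mathrm{KL}(Q_t\|Q_{-t})\le\sum_\tau Q_{-t}(\tau)\Big(\frac{Q_t(\tau)}{Q_{-t}(\tau)}-1\Big)^2\le Ct^{4K-2}.$$

The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) states that $Q(A)+Q'(A^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ for any laws $Q,Q'$ and event $A$. So every test between $Q_t$ and $Q_{-t}$ based on $n$ samples errs, under one of them, with probability at least

$$\tfrac14\exp(-Cnt^{4K-2}). \tag{13}$$

*Reward lower bound.* Take $u\in M_\circ$ and $t=t_1r_n$, where $0<t_1\le t_0$ and $Ct_1^{4K-2}\le1/3$. This choice is allowed because $r_n\le1$. The projections of $\theta_t$ and $\theta_{-t}$ onto $M_\circ$ are at distance $2t\|u\|_2$. Choosing the one nearer to an estimate is a test that is correct whenever the estimation error is below $t\|u\|_2$. The probability (13) is at least $\delta^{1/3}/4$, which exceeds $\delta$ because $\delta<1/8$. Part 2 follows with $C_1=t_1\|u\|_2$.

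*Policy lower bound.* Let $\theta_0$ be the interior point in the last hypothesis. Let $\mathcal F_0$ be the finite set of feature occupancies of its deterministic covered optima. This set has at least two points. Take $u$ proportional to their difference, so that $u^\top\mu$ is not constant on $\mathcal F_0$.

For small $t>0$, the deterministic optima for $\theta_{\pm t}$ are those whose occupancies maximize $\pm u^\top\mu$ over $\mathcal F_0$. Hence no covered policy, even a randomized one, is optimal for both parameters. Suboptimal points in $\mathcal F_0$ have shortfalls proportional to $t$, and deterministic occupancies outside $\mathcal F_0$ have shortfalls bounded away from zero. Both gaps are therefore at least $\eta_1t$ for some $\eta_1>0$.

Set $t=\Delta/\eta_1$. A rule that succeeds with probability at least $1-\delta$ at both parameters gives a test with errors at most $\delta$. By (13),

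$$Cnt^{4K-2}\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta.$$

This is the required bound on $n$. □

### B.4 Proofs of the separation lemmas

**Proof of Lemma 1.** Put $b_j'=b_je^{f(j)}$. For large $j$, each of the recurrent sequences $b$ and $b'$ is a finite linear combination of terms $j^k\lambda^j$ with $\lambda\in\mathbb C\setminus\{0\}$. Expanding the exponential gives

$$e^{f(t)}=\sum_r\epsilon_rr^t\quad(t\ge0),\qquad\sum_r|\epsilon_r|<\infty,$$

where $r$ ranges over products of nonnegative powers of the $\rho_i$. Only finitely many such $r$ exceed any positive threshold.

For large $j$ we can therefore write $0=b_je^{f(j)}-b_j'=\sum_{k,\lambda}d_{k,\lambda}j^k\lambda^j$. In this series $k$ is bounded, the coefficients are absolutely summable, and only finitely many $\lambda$ exceed any positive threshold in modulus.

All the coefficients vanish. Otherwise, let $r$ be the largest modulus with a nonzero coefficient, and let $k$ be the largest power occurring at that modulus. Dividing by $j^kr^j$ shows that a nontrivial finite sum $\sum_\omega d_\omega\omega^j$, over distinct $\omega$ of modulus one, tends to zero. But the Cesàro mean of its squared modulus tends to $\sum_\omega|d_\omega|^2>0$.

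Now fix a power $k$ and a phase $\omega=\lambda/|\lambda|$ that occur together in $b$. Multiplication by $r^j$ with $r>0$ changes neither. Collect the terms of $b$ and $b'$ with this power and phase, writing them as $j^k\omega^jB(j)$ and $j^k\omega^jA(j)$. The functions $A$ and $B$ are finite linear combinations of exponentials $r^t$ with positive bases, and $B\not\equiv0$. Equality of the coefficients gives

$$A(t)=B(t)e^{f(t)}\quad\text{for all real }t\ge0.$$

In particular $A\not\equiv0$. Differentiating yields $A'B-AB'=f'AB$.

Suppose that $f\not\equiv0$. Let $r_A$, $r_B$ and $r_f$ be the smallest bases with nonzero coefficients in $A$, $B$ and $f$. Since $r_f<1$, the right side contains $(r_Ar_Br_f)^t$ with a nonzero coefficient. Every base on the left is at least $r_Ar_B>r_Ar_Br_f$. This contradicts the linear independence of distinct exponentials. □

**Proof of Lemma 2.** Suppose the claim fails. Then there are $0<|c_m|\le2\bar c$ and unit polynomials $p_m$ of degree at most $k$ with $\|p_m(\mathsf S)D_{c_m}b\|_2=o(|c_m|)$. Pass to a subsequence on which $p_m\to p$ and $c_m\to c$. Then $p(\mathsf S)D_cb=0$, so $c=0$ by Lemma 1. Thus $p$ is a scalar multiple of the minimal annihilating polynomial of $b$.

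Because $p(\mathsf S)b=0$,

$$p(\mathsf S)p_m(\mathsf S)\frac{D_{c_m}b-b}{c_m}=\frac{p(\mathsf S)p_m(\mathsf S)D_{c_m}b}{c_m}\longrightarrow0.$$

The difference quotient converges to $(\rho^jb_j)_j$, so $p^2$ annihilates that sequence. Equivalently, $p(\rho\zeta)^2$ annihilates $b$, and hence $p(\zeta)$ divides $p(\rho\zeta)^2$.

Since $b$ is not eventually zero, $p$ has a nonzero root. Let $\lambda$ be one of least modulus. Divisibility gives $p(\rho\lambda)=0$, a contradiction. □

**Proof of Lemma 3.** Selection spreads a characteristic root $\lambda$ over the points $\lambda,\rho\lambda,\rho^2\lambda,\dots$. We isolate these components by contour integrals, and use Lemma 4 to show that a polynomial of degree $K$ cannot remove enough of them. Put $\nu=2K-1$.

*Step 1: a limiting counterexample.* If the claim fails, then for each $m\ge1$ there are admissible $b^m,c_m,p_m$ with

$$\max_{j\le m}|(p_m(\mathsf S)D_{c_m}b^m)_j|<|c_m|^\nu/m.$$

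In particular $c_m\ne0$. Let $\lambda_1^m,\dots,\lambda_K^m$ be the roots of an annihilator of $b^m$ as in the definition of $\mathcal B$. Pass to a subsequence on which $b^m\to b$ coordinatewise, $\lambda_l^m\to\lambda_l$, $p_m\to p$ and $c_m\to c$. The limit $b$ is positive and is annihilated by $\prod_l(\zeta-\lambda_l)$. Also $p\ne0$ and $p(\mathsf S)D_cb=0$. Lemma 1 gives $c=0$.

Define

$$f_j^m=\sum_{k=0}^\nu\frac{c_m^k}{k!}\rho^{kj}b_j^m,\qquad d^m=p_m(\mathsf S)f^m,\qquad\chi_m(\zeta)=\prod_{l=1}^K\prod_{k=0}^\nu(\zeta-\rho^k\lambda_l^m).$$

Taylor's theorem gives $f_j^m-(D_{c_m}b^m)_j=O(|c_m|^{\nu+1})$. Hence $d_j^m=o(|c_m|^\nu)$ for each fixed $j$. The polynomial $\chi_m$ annihilates $f^m$ and $d^m$, and it converges to a monic polynomial $\chi$.

*Step 2: isolating components.* For a bounded recurrent sequence $v$, let $G_v(\zeta)=\sum_{j\ge0}v_j\zeta^{-j-1}$. For any polynomial $h$,

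$$hG_v-G_{h(\mathsf S)v}\ \text{ is a polynomial}, \tag{14}$$

whose coefficients are bilinear in those of $h$ and in $v_0,\dots,v_{\deg h-1}$. Taking $h$ to be an annihilator shows that $G_v$ extends to a rational function with denominator $h$.

Since $b$ is not eventually zero, $G_b$ has a pole $\lambda\ne0$, and this pole is one of the $\lambda_l$. There is an integer $J\ge0$ such that $\zeta^JG_b(\zeta)$ has nonzero residue at $\lambda$. Indeed, if the pole has order $a$, then $(\zeta-\lambda)^{a-1}G_b(\zeta)$ has nonzero residue, and we may expand the first factor into monomials.

Choose a closed disc $O$ centered at $\lambda$, of radius less than $|\lambda|/2$, with the following property: for every integer $i\le\nu$, the disc $\rho^iO$ contains no zero of $\chi p$ except possibly its center. This is possible because only finitely many points $\rho^{-i}\zeta$, with $i\le\nu$ and $\chi(\zeta)p(\zeta)=0$, have modulus at least $|\lambda|/2$.

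Only finitely many of these discs meet the closed unit disc. Thus, for large $m$, none of their boundaries contains a zero of $\chi_m$. For $i\le\nu$ put

$$\Lambda_i(v)=\frac1{2\pi\mathrm i}\oint_{\partial(\rho^iO)}(\zeta/\rho^i)^J\,G_v(\zeta)\,d\zeta.$$

The sequence $(\rho^{kj}v_j)_j$ has generating function $\rho^{-k}G_v(\zeta/\rho^k)$. A change of variable therefore gives

$$\Lambda_i\big((\rho^{kj}b_j^m)_j\big)=\Lambda_{i-k}(b^m),\qquad0\le k\le\nu. \tag{15}$$

Define

$$I=\{i\le\nu:\rho^i\lambda\in\{\lambda_1,\dots,\lambda_K\}\},\qquad I'=\{i\le\nu:p(\rho^i\lambda)=0\}.$$

Each set has at most $K$ elements, and $0\in I$. Put $w_i^m=c_m^{-i}\Lambda_i(b^m)$. For large $m$ and $i\notin I$, the disc $\rho^iO$ contains no $\lambda_l^m$, so $w^m$ is supported on $I$. By (14), $G_{b^m}\to G_b$ uniformly on $\partial O$. Hence

$$w_0^m\ \text{ converges to a nonzero limit}. \tag{16}$$

*Step 3: components outside $I'$ are small.* Fix $i\le\nu$ with $i\notin I'$. For large $m$, the polynomial $p_m$ has no zero in $\rho^iO$, and both $p_m$ and $\chi_m$ are bounded away from zero on its boundary. By (14), $G_{f^m}-G_{d^m}/p_m$ is holomorphic on a neighborhood of this disc. We may thus replace $G_{f^m}$ by $G_{d^m}/p_m$ in the integral defining $\Lambda_i(f^m)$.

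Again by (14), $\chi_mG_{d^m}$ is a polynomial of bounded degree with coefficients $o(|c_m|^\nu)$. It follows that $\Lambda_i(f^m)=o(|c_m|^\nu)$. On the other hand, (15) gives

$$\Lambda_i(f^m)=c_m^i\,\ell_i(w^m),\qquad\ell_i(w):=\sum_{k=0}^\nu\frac{w_{i-k}}{k!}.$$

Since $i\le\nu$ and $c_m\to0$, we conclude that

$$\ell_i(w^m)\to0\quad\text{for each }i\le\nu\text{ with }i\notin I'. \tag{17}$$

*Step 4: counting zeros.* Let $w$ be a complex vector supported on $I$, with $\ell_i(w)=0$ for all $i\notin I'$ in the range $\min I\le i\le\nu$. We claim that $w_0=0$.

Otherwise, let $i_0\le0$ be the least index with $w_{i_0}\ne0$. For $h=0,\dots,\nu$, the index $i_0+h$ lies in the stated range, and

$$h!\,\ell_{i_0+h}(w)=\sum_{l=0}^{\nu}l!\,w_{i_0+l}\binom hl.$$

The right side has at most $K$ nonzero coefficients, and the coefficient for $l=0$ is nonzero. It vanishes for at least $(\nu+1)-|I'|\ge K$ values of $h$. This contradicts Lemma 4 and proves the claim.

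On vectors supported on $I$, the coordinate $w_0$ is therefore a fixed linear combination of finitely many of the forms in (17). Thus $w_0^m\to0$, contradicting (16). □

**Proof of Lemma 4.** We recall the short derivation from the following theorem of Gessel & Viennot (1985). For integers $0\le h_1<\dots<h_k$ and $0\le l_1<\dots<l_k$, the determinant of the matrix with entries $\binom{h_i}{l_j}$ is positive if $l_i\le h_i$ for every $i$.

Let $0=l_1<\dots<l_k$ index the nonzero coefficients of $F$, and suppose that $F$ has nonnegative integer zeros $h_1<\dots<h_k$. Let $k'\ge1$ be the largest index such that $l_i\le h_i$ for all $i\le k'$. If $k'<k$, then $l_{k'+1}>h_{k'+1}>h_{k'}$, so the terms after the first $k'$ vanish at $h_1,\dots,h_{k'}$. In either case, the first $k'$ zeros give a homogeneous system in $a_{l_1},\dots,a_{l_{k'}}$ with positive determinant. This forces $a_0=0$, a contradiction. □

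### B.5 Proofs of the remaining results

**Proof of Lemma 5.** Put $h_\dagger=\omega$ and $h_s=\sum_zW_z\omega$, where $z$ ranges over paths from $s$ to $\dagger$. We allow infinite entries and use $0\cdot\infty=0$. Then $h_s=\sum_{e=(s,a,s')}W_eh_{s'}$.

Expand $Z=\sum_\tau f(\tau)$ over episodes and hidden-state sequences. Call $(s,m)$ *useful* if a positive term passes through it. For such a pair, $0<h_s(m)<\infty$. Define

$$\widetilde\alpha_s(m)=\frac{\alpha_s(m)h_s(m)}Z,\qquad\widetilde W_e(m,m')=\frac{W_e(m,m')h_{s'}(m')}{h_s(m)}\quad\text{for useful }(s,m).$$

These satisfy the normalizations in Definition 1, and they lead only to useful pairs or to $\dagger$. The remaining rows are never reached and can be normalized arbitrarily. The factors $h$ telescope along each hidden-state sequence, so (2) gives $f/Z$. □

**Proof of Lemma 6.** Let $\mathsf B(x)\in\mathbb R^K$ be the Bernstein basis,

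$$\mathsf B(x)_m=\binom{K-1}m\Big(\frac{1+x}2\Big)^m\Big(\frac{1-x}2\Big)^{K-1-m},\qquad0\le m\le K-1.$$

For a step $e=(s,a,s')$, put $r_e=u^\top\phi(s,a)$. The affine functions $(1\pm(r_e+\gamma x))/2$ are nonnegative at both $x=1$ and $x=-1$. They are therefore nonnegative combinations of $(1+x)/2$ and $(1-x)/2$. Expanding products gives a nonnegative matrix $A_e$ with $\mathsf B(r_e+\gamma x)=A_e\mathsf B(x)$. By induction,

$$\mathsf B\big(u^\top\Phi(e_0\cdots e_{T-1})\big)=A_{e_0}\cdots A_{e_{T-1}}\mathsf B(0).$$

Write $R(tx)=\xi_t^\top\mathsf B(x)$. The entries of $\mathsf B$ sum to one, so $\xi_t\to\mathbf 1$ as $t\to0$. In particular $\xi_t$ is positive for small $|t|$. If $\bar q$ has initial probabilities $\bar\alpha_s$ and step probabilities $\bar w_e$, then

$$\bar q(\tau)R(tu^\top\Phi(\tau))=(\bar\alpha_{s_0}\xi_t)^\top(\bar w_{e_0}A_{e_0})\cdots(\bar w_{e_{T-1}}A_{e_{T-1}})\mathsf B(0).$$

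The sum over episodes is positive and finite, and Lemma 5 applies. □

**Proof of Proposition 1.** With $u=\theta'-\theta$, the weight in (3) is $\alpha_{s_0}\prod_tW_{e_t}\exp\{\beta\gamma^tu^\top\phi(s_t,a_t)\}$. The proof of Lemma 5 applies unchanged with the time $t$ as a countable hidden state, which gives part 1. If $\gamma=1$, the factors do not depend on time, and Lemma 5 gives part 2. For part 3, apply Lemma 6 with $R(x)=1-x$ and with $u$ a small positive multiple of $\theta$. The selected law itself has memory two, so it can serve as the reference for zero reward. □

**Proof of Proposition 2.** For each chosen family, take $H$ from the application of Lemma 3 in B.3. Let $T_0$ be the largest value of $|x|+(H+K)|y|+|z|$ over these families. Modify $\sigma_K$ to use only the Hankel rows $0,\dots,H$. It then depends only on $v_0,\dots,v_{H+K}$, and conditioning on $|\tau|\le T$ multiplies these entries by a common factor of at least one. This rescaling preserves the recurrence on those rows and the lower bound in Lemma 3. Inequalities (9) and (10) hold for the conditioned samples with the rescaled $b$, so the upper-bound argument in B.3 applies. □
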